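# Time, Space and Position: Tight Cell-Probe Bounds for Decoding Kernelized Attention with Relative Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized attention with relative positional encoding (RPE) can be trained with the Fast Fourier Transform in $O(md\log n)$ operations per token. Here $n$ is the sequence length, $m$ the feature dimension and $d$ the value dimension. We study its cost during generation, for arbitrary positive features with $m\le d\le n/4$. For one explicit RPE, every exact online arithmetic circuit needs $\Omega(md\log n/\log 2m)$ operations per token. We then count memory accesses in the cell-probe model, where a cell holds one key–value pair, the key–value cache is read-only and computation is free. With $S\le n^3$ additional cells and error $n^{-\alpha}$, for fixed $\alpha\ge2$, the optimal number of accesses per token for the worst RPE is

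$$\Theta\left(\min\left\{n,\ \frac{nm}{S}+\frac{m\log n}{\log 2m}\right\}\right).$$

The lower bound allows randomization and adaptive accesses. Finally, for every causal mask we construct a decoder that is nearly optimal for that mask. It matches any competitor to within a factor $O(\log n)$ in additional memory and in cache reads, provided the competitor's inverse-polynomial error is smaller by a factor $n^6$.

## 1 Introduction

Kernelized attention [2, 3] summarizes a prefix in one $m\times d$ matrix, so generating a token takes $O(md)$ operations. Relative positional encoding destroys this recurrence, because the weight of every earlier token changes at every step. Luo et al. [1] observed that the positional weights form a Toeplitz matrix, and that a whole sequence can therefore be processed with $O(md)$ Fast Fourier Transforms (FFTs). Their method needs all tokens at once, and they left the acceleration of inference open.

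Several tools apply to this question. Online convolution [4, 5] evaluates each of the $md$ channels in $(\log n)^{1+o(1)}$ operations per token. It has been brought to long-convolution models by Flash Inference [6] and FutureFill [7], and the latter also trades memory for time by working in epochs. Masks with low-rank or other special structure have smaller recurrences [8–11].

The lower bounds we know of leave a large gap. Online scalar convolution needs $\Omega(\log n)$ memory accesses per output [12], and convolution satisfies classical time–space trade-offs [14, 15]. These arguments count the information in the outputs. An attention head outputs only $d$ numbers per step, so they do not show that it must pay for $md$ channels. Bounds for matrix–vector queries [18, 20] do account for the whole matrix, but not for the sequence length. Recent bounds for streaming softmax attention [16] concern space alone.

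In this paper we prove bounds in which the costs of the features and of the positions multiply.

- **Arithmetic.** For an explicit RPE, exact online circuits cannot improve on the operation count of [1] by more than a factor $O(\log 2m)$ (Theorem 1).
- **Memory accesses.** For cells of the size of one key–value pair, $m\le d$ and inverse-polynomial error, we determine the worst-case time–space trade-off up to constants (Theorem 2). Its two terms exceed those given by counting output information by factors $m$ and $m/\log 2m$.
- **Every mask.** In the same model, one matrix parameter governs the trade-off between memory and cache reads for every causal mask, up to logarithmic factors and a polynomial change in accuracy (Theorem 3).

The proofs build on the information-transfer method and the separators of Pătraşcu and Demaine [13]. Our main lemma is a mean-square version of the richness argument of Miltersen et al. [17]. Exploiting many possible queries at several time scales also has precedents in dynamic data structures [18, 19]. Here we use it to show that $L$ steps of attention need information about the values of $mL$ earlier tokens, although they output only $L$ vectors.

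## 2 Preliminary

### 2.1 Causal Kernelized Attention with RPE

At step $i$, the head receives query features $\phi_i\in\mathbb R^m$, key features $\psi_i\in\mathbb R^m$ and a value $v_i\in\mathbb R^d$. Before the next token arrives, it must output

$$z_i=\frac{\sum_{j\le i}P_{ij}\,(\phi_i^\top\psi_j)\,v_j}{\sum_{j\le i}P_{ij}\,(\phi_i^\top\psi_j)}.\tag{1}$$

A *causal mask* $P$ is a nonnegative lower-triangular $n\times n$ matrix whose rows sum to one. An RPE assigns an exponentiated bias $c_t\ge0$ to each distance $t$, with $c_0>0$. Its mask is $P_{ij}=c_{i-j}/\sum_{t<i}c_t$. Scaling a row does not affect (1), so this is the causal form of the attention in [1].

An input is *admissible* if all feature entries lie in $[0,n]$, all kernel values $\phi_i^\top\psi_j$ lie in $[1,8]$, and all values lie in $[-1,1]^d$. The kernel range reflects the normalization in [1], under which the target kernel varies by at most a factor $e^2$. Like the algorithm of [1], a decoder must handle arbitrary feature vectors.

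Throughout, $n$ is a sufficiently large power of two and $1\le m\le d\le n/4$. We write $[a]=\{1,\dots,a\}$, and intervals are sets of integers. Logarithms are natural unless a base is shown.

### 2.2 The Cost of a Decoder

Fix $\alpha\ge2$. A *word* has $\lambda\log_2n$ bits, where $\lambda$ is a sufficiently large integer depending on $\alpha$. A *cell* has $2d$ words. Implied constants depend only on $\alpha$ and $\lambda$. Memory has two parts.

- The **cache** is read-only. At the end of step $j$, its $j$-th cell receives $(\psi_j,v_j)$ in fixed point, free of charge.
- The **work memory** has $S\ge1$ cells, which the decoder uses as it likes. Our lower bounds assume $S\le n^3$.

At each step, the decoder knows the step number, the current token, the mask and a random string shared by all steps. It reads and writes cells adaptively and outputs $\hat z_i$. Each read or write is a *probe*. As usual in the cell-probe model, computation within a step is free, and only the memory survives the step.

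The decoder has *error* $\varepsilon$ if $\mathbb E\|\hat z_i-z_i\|_2^2\le d\varepsilon^2$ for every $i$ and every admissible input. We write $T$ for its expected total number of probes divided by $n$, on the worst admissible input. We define $T_c$ in the same way, counting only cache reads.

Without RPE, $S=m$ and $T=O(m)$ suffice. For any mask, scanning the cache gives $T\le n$.

## 3 The Cost of Generating with RPE

We first bound the arithmetic, then the memory accesses, and then turn to individual masks. All proofs are in Appendix A. Both worst-case lower bounds use the *ruler RPE*

$$c_0=1,\qquad c_t=\#\{k\ge0:\ 2^k\text{ divides }t\}\quad(t\ge1).$$

Off the diagonal, this is the sum of the strided patterns with strides $1,2,4,\dots$.

### 3.1 Exact Decoding Needs Almost as Much Arithmetic as the FFT

An *online circuit* has real constants and binary gates $+,-,\times,\div$. Every node belongs to a step, and token $i$ forms the input nodes of step $i$. A gate may use only nodes of its own or earlier steps. The coordinates of $z_i$ are computed, as rational functions, by gates of step $i$. There is no limit on memory.

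**Theorem 1.** *Every online circuit for (1) with the ruler RPE has at least*

$$\frac{nmd\,\log n}{96\log 2m}$$

*gates.*

Applying [5] to each channel gives online circuits of size $nmd(\log n)^{1+o(1)}$ for every RPE. The bound is therefore tight up to a factor $\log(2m)\cdot(\log n)^{o(1)}$.

To see where it comes from, consider $L$ consecutive steps and the $mL$ tokens before them. The queries of those steps are not known in advance, so the circuit must be prepared for all $m$ query directions at each step. Together these directions determine all $mLd$ earlier value coordinates, and that many wires must enter the $L$ steps from the earlier ones. Scales $L$ that differ by a factor larger than $m$ use essentially different wires.

### 3.2 Memory Accesses Obey a Tight Trade-off

For a set $J$ of tokens, define the $m\times(d+1)$ matrix

$$G_i(J)=\sum_{j\in J}P_{ij}\,\psi_j\,(v_j^\top,1).$$

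It fits in $m$ cells, and $\phi_i^\top G_i([i])$ consists of the numerator and denominator of (1).

Let $\beta$ be the power of two with $m<\beta\le2m$. For $S\ge2m$, let $L_0$ be the largest power of two with $2mL_0\le\min\{S,n\}$. Put $L_{\ell+1}=\max\{1,L_\ell/\beta\}$, and stop at $L_h=1$.

> **Algorithm 1: decoding with a hierarchy of tables.** At step $i$, put $a=i-1$.
>
> 1. For $\ell=0,\dots,h$, if $L_\ell$ divides $a$, fill table $\ell$ with $G_t([a])$ for all $t\in(a,a+L_\ell]$.
>    - For $\ell=0$, do this with one scan of the cache.
>    - For $\ell>0$, start from the entries of table $\ell-1$, and read only the tokens that have arrived since that table was filled.
> 2. Compute $z_i$ from table $h$ and the current token.

The top table is the epoch scheme of [7], and the hierarchy follows online convolution [4]. The branching factor can be as large as $m$ because reading $m$ tokens costs as much as reading one matrix $G_t$. The next theorem shows that this choice is optimal.

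**Theorem 2 (Time–space trade-off).** *Let $1\le S\le n^3$ and*

$$T^*=\min\left\{n,\ \frac{nm}{S}+\frac{m\log n}{\log 2m}\right\}.$$

*(a) Every causal mask has a deterministic decoder with $S$ work cells, error $n^{-\alpha}$ and $T=O(T^*)$.*

*(b) For the ruler RPE, every decoder with $S$ work cells and error $n^{-2}$ has $T=\Omega(T^*)$.*

Thus even with ample memory, the worst RPE multiplies the $O(m)$ probes of ordinary kernelized attention by $\log n/\log 2m$. This minimum is already reached at $S=\Theta(n\log 2m/\log n)$, which is at most of the order of the cache. Storing all channels of the convolution would take $nm$ cells.

The factor $m$ in $nm/S$ is a cost of not knowing the queries. If the next $S$ queries were announced, one scan would give the contribution of the past to all $S$ outputs, at one cell per output. Arguments that apply equally to this easier problem cannot prove more than order $n/S$ cache reads per step.

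### 3.3 Keeping, Folding and Rereading Is Nearly Optimal for Every Mask

Many masks are easier than the ruler RPE. Let $\operatorname{rank}_\eta$ denote the number of singular values larger than $\eta$, and let $P_{I,J}$ be the submatrix with rows $I$ and columns $J$.

Consider an interval of steps $I=(a,a']$. A *$(u,\eta)$-plan* for $I$ is a partition $[a]=K\sqcup F\sqcup R$ such that

$$|K|+m\cdot\operatorname{rank}_\eta(P_{I,F})\le u.$$

The tokens in $K$ are *kept*, at one cell each. The tokens in $F$ are *folded* into matrices, at $m$ cells per unit of rank. The tokens in $R$ are *reread*.

Let $\rho_I(u,\eta)$ be the least $|R|$ over all such plans. Let $\mathcal D_\ell$ be the partition of $[n]$ into consecutive intervals of length $2^\ell$, and define

$$\rho(u,\eta)=\max_\ell\ \frac1n\sum_{I\in\mathcal D_\ell}\rho_I(u,\eta).$$

Plans for all dyadic intervals define a decoder. For each $I$, take the truncated singular value decomposition $P_{I,F_I}\approx XY$, where $X$ has orthonormal columns. The *summary* of $I$ holds a list of tokens and one $m\times(d+1)$ matrix $M_k$ per column of $X$, initially zero. To *enter* token $j$ in the summary, store it if $j\in K_I$, add $Y_{kj}\psi_j(v_j^\top,1)$ to each $M_k$ if $j\in F_I$, and do nothing if $j\in R_I$.

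Define the *pending* tokens by $D_{[n]}=\varnothing$ and, for the left and right halves $I',I''$ of $I$,

$$D_{I'}=D_I\cap R_I,\qquad D_{I''}=(D_I\cap R_I)\cup I'.$$

> **Algorithm 2: keep, fold and reread.** At step $i$:
>
> 1. For each dyadic interval $I$ that starts at $i$, from longest to shortest, read $D_I\cap R_I$ from the cache. If $|I|>1$, enter these tokens in the summaries of both halves of $I$. If $I=\{i\}$, use them directly.
> 2. Evaluate (1) from the directly used tokens, the current token, and the summaries of the intervals containing $i$. The folded part of a summary contributes $\sum_kX_{ik}\phi_i^\top M_k$.
> 3. For each left half containing $i$, enter token $i$ in the summary of the matching right half. Discard the summaries of finished intervals.

**Theorem 3 (Near-optimality for every mask).** *There is a constant $C$ with the following property. Let $P$ be any causal mask, let $1\le S\le n^3$, and put $\rho=\rho(CS,n^{-\alpha-3})$.*

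*(a) Every decoder with $S$ work cells and error $n^{-\alpha-6}$ has $T_c\ge\rho/C$.*

*(b) With suitable plans, Algorithm 2 uses $O(S\log n)$ work cells, has error $n^{-\alpha}$, and has $T_c=O(\rho\log n)$. The plans can be found from $P$ with polynomially many QR and singular value decompositions.*

Algorithm 2 is deterministic, and its addresses do not depend on the input. So at this accuracy and on worst-case inputs, nonlinear compression, randomization and query-dependent retrieval can together save only logarithmic factors in memory and cache reads.

## 4 Examples and More Analyses

**Common encodings.** With no RPE, or with the exponential decay of ALiBi [22], every $P_{I,[a]}$ has rank at most one. Hence $\rho(m,\eta)=0$.

Suppose $c_t$ changes value $g$ times, as in the bucketed RPE of T5 [23]. At most $g|I|$ tokens change bucket during $I$, and the other columns have rank at most one. Hence $\rho(m,\eta)\le g$.

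For arbitrary weights on a window of length $w$, we can fold everything when $|I|\le u/m$ and reread the window otherwise. This gives $\rho(u,\eta)\le w\min\{1,m/u\}$. Keeping the window gives $\rho(w,\eta)=0$.

**Decoders without a cache.** Suppose a mask has any recurrent decoder, meaning one with $T_c=0$, that uses $S$ cells and has error $n^{-\alpha-6}$. Then Theorem 3(a) forces $\rho=0$. Algorithm 2 is then also recurrent, with $O(S\log n)$ cells and error $n^{-\alpha}$. In this sense, hybrids of stored tokens and linear-attention states are universal.

**High accuracy is necessary.** Sample $k$ positions from row $i$ of $P$, and average their values with weights $\phi_i^\top\psi_j$. Each coordinate of $(\phi_i^\top\psi_j)(v_j-z_i)$ has mean zero and absolute value at most $16$, and the average weight is at least one. Up to rounding, the error is at most $16/\sqrt k$. Constant accuracy therefore needs only $O(1)$ probes on admissible inputs.

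## 5 Conclusion

We determined the worst-case cell-probe cost of decoding kernelized attention with RPE, for $m\le d$, token-sized cells and inverse-polynomial error. We also gave a nearly matching bound for exact online circuits, and a decoder whose memory and cache reads are nearly optimal for each mask.

Three questions remain. Theorems 2 and 3 do not charge for arithmetic, so the best operation count under a memory limit is open. For adaptive decoders with word-sized cells, we do not show that the probe bound grows by a further factor $d$. Finally, a decoder designed for one particular feature map might exploit structure that arbitrary features lack.

## A Proofs

### A.1 Witnesses and Time Scales

Let $I=(a,a']$. A *witness for $I$ of size $N\ge1$ and strength $\sigma>0$* consists of disjoint sets $U_1,\dots,U_m\subseteq[a]$, whose union $U$ has size $N$, and sets $B_1,\dots,B_m\subseteq I$ with $|B_r|=|U_r|$, such that

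$$\prod_{r=1}^m|\det P_{B_r,U_r}|\ge\sigma^N.$$

An empty determinant equals one. For $j\in U_r$, write $r(j)=r$.

To a witness we attach the $N\times N$ matrix

$$H_{(i,r),j}=P_{ij}\,\psi_{jr}\qquad(r\in[m],\ i\in B_r,\ j\in U).$$

Column $j$ is linear in $\psi_j$, so $\det H$ is affine in each variable $\psi_{j,r(j)}$. The coefficient of the product of these $N$ variables is obtained by setting $\psi_j=e_{r(j)}$. This makes $H$ block diagonal, so the coefficient is

$$\pm\prod_r\det P_{B_r,U_r}.\tag{2}$$

**Lemma 4.** *Take the ruler RPE, a power of two $L$, and $I=(a,a+L]$. Any $m$ of the intervals $J_k=(a-kL,\ a-(k-1)L]$ with $1\le k\le a/L$, together with $B_r=I$, form a witness of size $mL$ and strength $1/(2n)$.*

*Proof.* Let $L=2^\ell$. Before row normalization, the block with rows $I$ and columns $J_k$ has entries

$$c_{kL+s-t}=\sum_{q=0}^{\ell}\mathbf 1[s\equiv t\bmod 2^q]+(c_k-1)\mathbf 1[s=t],\qquad s,t\in[L].$$

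Every summand is a positive semidefinite matrix, and the summand $q=\ell$ is the identity. So the determinant is at least one. Each row is then divided by $\sum_{t<i}c_t\le1+2(i-1)\le2n$. ∎

Let $\mathcal P$ be the set of pairs $(a,L)$ with $n/2\le a<3n/4$, $L\in\{1,\beta,\beta^2,\dots\}$ and $mL\le n/4$. Two steps $s<t$ *cross* $(a,L)$ if

$$a-mL<s\le a<t\le a+L.$$

**Lemma 5.** *At least $\log n/(4\log 2m)$ values of $L$ occur in $\mathcal P$. For any $s<t$, the sum of $1/L$ over the pairs that they cross is at most $3$.*

*Proof.* Put $\zeta=\log_\beta(n/4m)\ge0$. The number of values is $1+\lfloor\zeta\rfloor\ge(\zeta+3)/4\ge\frac14\log_\beta n$, and $\beta\le2m$.

Put $\tau=t-s$. For a given $L$, at most $\min\{\tau,L\}$ pairs are crossed, and none is crossed unless $\tau<(m+1)L\le\beta L$. At most one value of $L$ satisfies $L\le\tau<\beta L$, and it contributes at most $1$. The values $L>\tau$ contribute at most $\sum_{L>\tau}\tau/L\le2$. ∎

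### A.2 Proof of Theorem 1

Fix $(a,L)\in\mathcal P$. Take $I=(a,a+L]$ and the witness of Lemma 4 with $U=(a-mL,a]$. Let $x\in\mathbb R^{mL\times d}$ collect the values of the tokens in $U$. Call a node a *carrier* if it belongs to a step in $U$ and feeds a gate of a step in $I$. The outputs in $I$ depend on $x$ only through the carriers, and the carriers do not depend on the queries in $I$.

We claim that there are at least $mLd$ carriers. By (2), $\det H$ is a nonzero polynomial. So we can choose an input with positive features at which $\det H\ne0$ and no gate divides by zero.

If there were fewer than $mLd$ carriers, their Jacobian with respect to $x$ would annihilate some $\xi\ne0$. By the chain rule, the derivative of each $z_i$, $i\in I$, in direction $\xi$ would then vanish for all nearby choices of the queries in $I$. That is,

$$\sum_{r=1}^m\phi_{ir}\,(H\xi)_{(i,r)}=0$$

for an open set of $\phi_i$. This gives $H\xi=0$, a contradiction.

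Hence at least $mLd$ wires cross $(a,L)$. A circuit with $g$ gates has $2g$ wires. Summing over $\mathcal P$ with weights $1/L$ and applying Lemma 5, we get

$$6g\ \ge\ \frac n4\cdot md\cdot\frac{\log n}{4\log 2m}.\qquad∎$$

### A.3 The Information That a Block of Steps Must Read

All cell-probe lower bounds use the same input distribution. The coordinates are independent, with

$$\phi_{ir}\sim\mathrm{Unif}[1,2],\qquad\psi_{jr}\sim\mathrm{Unif}[1/m,2/m],\qquad v_{js}\sim\mathrm{Unif}[-1,1].$$

The kernel values lie in $[1,4]$, so these inputs are admissible.

Fix a decoder with error $\varepsilon$ and a witness for $I=(a,a']$. Let $x\in\mathbb R^{N\times d}$ collect the values in $U$, and let $y=(\phi_{ir})_{r\in[m],\,i\in B_r}\in\mathbb R^N$. Let $\Theta$ consist of all other input coordinates and the decoder's random string. Then $x$, $y$ and $\Theta$ are independent, and $H$ is a function of $\Theta$. We write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy.

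**Lemma 6.** *Let $\Pi$ be a random variable with finitely many values. Suppose that $x$ and $y$ are independent given $(\Theta,\Pi)$, and that the outputs in $I$ are functions of $(\Theta,\Pi,y)$. Then*

$$\mathsf I(y;\Pi\mid\Theta)+\frac1d\,\mathsf I(x;\Pi\mid\Theta)\ \ge\ N\log\frac{\sigma\sqrt N}{200\,m\,\varepsilon\sqrt{|I|}}.$$

*Proof.* Condition on $(\Theta,\Pi)$. Let $\xi$ be $x$ minus its conditional mean, and let $\Sigma_s$ be the covariance of its $s$-th column $\xi_s$. Let $\Gamma$ be the block-diagonal matrix whose $i$-th block is the covariance of the coordinates of $y$ that belong to $\phi_i$.

For fixed $y$, the output $\hat z_i$ is constant, and the denominator of (1) is a constant no larger than $4$. The mean square error is at least the variance of $z_i$, so

$$\mathbb E_x\|\hat z_i-z_i\|^2\ \ge\ \frac1{16}\sum_{s=1}^d\mathbb E_x\Big(\sum_{r=1}^m\phi_{ir}\sum_{j\in U}P_{ij}\psi_{jr}\xi_{js}\Big)^2.$$

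Now average over $y$ with $\xi$ fixed, which conditional independence permits, and bound each second moment below by a variance. Summing over $i$, the total conditional error is at least

$$\frac1{16}\sum_s\operatorname{tr}(H^\top\Gamma H\,\Sigma_s)\ \ge\ \frac{Nd}{16}\,|\det H|^{2/N}(\det\Gamma)^{1/N}\prod_s(\det\Sigma_s)^{1/(Nd)},\tag{3}$$

by the inequality of arithmetic and geometric means.

Entropy is subadditive, and Gaussians maximize it for a given covariance. Also $\mathsf h(y)=0$ and $\mathsf h(x)=Nd\log2$. Averaging over $(\Theta,\Pi)$ therefore gives

$$\mathbb E\log\det\Gamma\ \ge\ -2\,\mathsf I(y;\Pi\mid\Theta)-N\log(2\pi e),$$

$$\mathbb E\sum_s\log\det\Sigma_s\ \ge\ 2Nd\log2-2\,\mathsf I(x;\Pi\mid\Theta)-Nd\log(2\pi e).$$

If $t$ is uniform on an interval of length $1/m$, then $\mathbb E\log|ft+g|\ge\log|f|-\log(2em)$ for all real $f,g$. The worst case has the root at the midpoint. Apply this to the variables $\psi_{j,r(j)}$ one at a time, and use (2), to get

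$$\mathbb E\log|\det H|\ \ge\ N\log\frac{\sigma}{2em}.$$

Take expectations in (3) and apply Jensen's inequality to the exponential:

$$|I|\,d\,\varepsilon^2\ \ge\ \frac{Nd\,\sigma^2}{(8\pi e^2m)^2}\exp\left(-\frac2N\Big[\mathsf I(y;\Pi\mid\Theta)+\tfrac1d\mathsf I(x;\Pi\mid\Theta)\Big]\right).$$

Since $8\pi e^2<200$, the lemma follows. ∎

Call a witness *strong* if $\sigma\ge\frac12m\varepsilon\sqrt{n|I|/N}$. For a strong witness and large $n$, the bound in Lemma 6 is at least

$$N\log(\sqrt n/400)\ \ge\ \tfrac N3\log n+2.\tag{4}$$

From now on, we treat the cache and the work memory as one array with $D\le n^4$ addresses. Cache cell $j$ counts as written at step $j$. Let $\mu$ be the array after step $a$, which is a function of $(\Theta,x)$. Let $Q$ be the set of addresses that are read during $I$ before being written during $I$. Put $C_1=2\lambda+8$.

**Lemma 7.** *Take a strong witness. Let $W$ be a set of addresses determined by $(\Theta,x)$. Suppose that, outside $W$, the array $\mu$ agrees with an array $\mu_0$ determined by $\Theta$. Then*

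$$C_1\log n\cdot\mathbb E|Q\cap W|+2\log(2m)\,\mathbb E|Q|+\frac2m\,\mathbb E|W|\ \ge\ \frac N3\log n.$$

*If $W$ is a fixed set, the second and third terms can be omitted.*

*Proof.* Let $A=Q\cap W$ and $\gamma=\mu|_A$. Put $p=1/(2m)$, and let $\nu$ be the law of a random set that contains each address independently with probability $p$. Draw $Z$ from $\nu$ conditioned on

$$Q\setminus A\subseteq Z\qquad\text{and}\qquad Z\cap W=\varnothing.$$

This event has probability $p^{|Q\setminus A|}(1-p)^{|W|}$. Set $\Pi=(A,\gamma,Z)$.

*Conditional independence.* Fix $\Theta$ and a possible value $\pi=(A,\gamma,Z)$. Let $\mu_\pi$ be $\mu_0$ overwritten by $\gamma$ on $A$. Run the steps of $I$ from $\mu_\pi$ with queries given by $y$, and let $Q_\pi(y)$ be the set $Q$ of this simulated run. We claim that $\pi$ can arise from $(x,y)$ exactly when

1. $A\subseteq W(x)$, $\ \mu(x)|_A=\gamma$ and $Z\cap W(x)=\varnothing$; and
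2. $A\subseteq Q_\pi(y)\subseteq A\cup Z$.

If $\pi$ arises, then $\mu$ and $\mu_\pi$ agree on $Q$. The real and simulated runs coincide, and both conditions hold. Conversely, condition 1 makes $\mu$ and $\mu_\pi$ agree on $A\cup Z$. By condition 2, the runs again coincide, and $Q\cap W=A$.

Consequently,

$$\Pr(\pi\mid x,y,\Theta)=\nu(Z)\cdot\frac{\mathbf 1[\text{condition 1}]}{(1-p)^{|W(x)|}}\cdot\frac{\mathbf 1[\text{condition 2}]}{p^{|Q_\pi(y)\setminus A|}}.\tag{5}$$

This is a function of $x$ times a function of $y$, so $x$ and $y$ are independent given $(\Theta,\Pi)$. The simulated run computes the outputs from $(\Theta,\Pi,y)$. Thus Lemma 6 applies.

*Information.* Mutual information is at most the expected log-likelihood ratio against any reference law. For $A$, we use the reference law

$$q(A)=D^{-|A|}(1+1/D)^{-D}\ \ge\ D^{-|A|}/e.$$

Compare (5) with $q(A)\,\mathbf 1[\gamma=\mu(x)|_A]\,\nu(Z)$. Since $x$ and $y$ are independent given $\Theta$, and $-\log(1-p)\le1/m$,

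$$\mathsf I(y;\Pi\mid\Theta)\le\mathsf I(y;\Pi\mid x,\Theta)\le\Lambda:=1+4\log n\cdot\mathbb E|A|+\log(2m)\,\mathbb E|Q|+\frac{\mathbb E|W|}m.$$

Next use the reference law in which $\gamma$ is uniform. A cell has $2d\lambda\log_2n$ bits, so

$$\mathsf I(x;\Pi\mid\Theta)\le\mathsf I(x,y;\Pi\mid\Theta)\le\Lambda+2d\lambda\log n\cdot\mathbb E|A|.$$

The left side of Lemma 6 is therefore at most $2\Lambda+2\lambda\log n\cdot\mathbb E|A|$. Together with (4), this proves the first statement.

If $W$ is fixed, take $Z$ to be its complement. Then (5) is just the product of the two indicators, and the last two terms of $\Lambda$ disappear. ∎

**Corollary 8.** *If a strong witness has size $N\ge6C_1S$, then the expected number of its tokens read from the cache during $I$ is at least $N/(6C_1)$.*

*Proof.* Let $W$ consist of the work memory and the cache cells of $U$. All other cells are determined by $\Theta$. Lemma 7 gives $\mathbb E|Q\cap W|\ge N/(3C_1)$, and the work memory accounts for at most $S\le N/(6C_1)$ of these cells. ∎

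### A.4 Proof of Theorem 2

**(a)** Scanning the cache costs at most $n$ probes per step. This settles the case $S<2m$ and the case $T^*=n$. Otherwise, use Algorithm 1.

Its tables occupy $m\sum_\ell L_\ell\le2mL_0\le S$ cells. Filling table $0$ takes at most $n+mL_0$ probes. For $\ell>0$, filling table $\ell$ takes $mL_\ell$ reads of the previous table, at most $\beta L_\ell$ cache reads, and $mL_\ell$ writes. Since $h\le1+\log_\beta n$,

$$T\ \le\ \frac n{L_0}+2m+4mh\ =\ O\left(\frac{nm}S+\frac{m\log n}{\log 2m}\right).$$

All stored numbers and coefficients are bounded by a fixed polynomial in $n$. Each output involves polynomially many roundings, and the denominator of (1) is at least one. For large enough $\lambda$, the error is therefore at most $n^{-\alpha}$ in every coordinate.

**(b)** With $\varepsilon=n^{-2}$, the witnesses of Lemma 4 are strong, because

$$\tfrac12m\varepsilon\sqrt{n|I|/N}=\frac{\sqrt{mn}}{2n^2}\le\frac1{2n}.$$

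*The logarithmic term.* For $(a,L)\in\mathcal P$, take $I=(a,a+L]$ and $U=(a-mL,a]$. Let $W$ be the set of addresses written at steps in $U$, and let $\mu_0$ be the array after step $a-mL$. Lemma 7 applies. Write $A_{a,L}=Q\cap W$.

Fix $L$ and sum over the $n/4$ values of $a$. A step lies in at most $L$ of the intervals $I$ and at most $mL$ of the intervals $U$. Hence

$$\sum_a\mathbb E|Q|\le LnT,\qquad\sum_a\mathbb E|W|\le mLn(T+1),$$

where the extra $1$ counts the free cache writes. Dividing the summed inequality by $nL$ gives

$$\frac{C_1\log n}{nL}\sum_a\mathbb E|A_{a,L}|+2T\log 2m+2(T+1)\ \ge\ \frac{m\log n}{12}.$$

If $2T\log 2m+2(T+1)\ge m\log n/24$, then $T=\Omega(m\log n/\log 2m)$ already. Otherwise, for every $L$,

$$\frac1L\sum_a\mathbb E|A_{a,L}|\ \ge\ \frac{nm}{24C_1}.$$

Charge each address in $A_{a,L}$ to its first read during $I$. The step of the last write before that read and the step of the read cross $(a,L)$. By Lemma 5, each read receives total weight at most $3$, and so

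$$3nT\ \ge\ \frac{nm}{24C_1}\cdot\frac{\log n}{4\log 2m}.$$

In both cases, $T=\Omega(m\log n/\log 2m)$.

*The space term.* Let $L$ be the least power of two with $mL\ge6C_1S$. Then $L\le\max\{1,12C_1S/m\}$. If $mL>n/2$, then $S=\Omega(n)$, so $nm/S=O(m)$ is dominated by the logarithmic term.

Otherwise, split $(n/2,n]$ into $n/(2L)$ intervals of length $L$. By Lemma 4, each has at least $\lfloor n/(2mL)\rfloor\ge n/(4mL)$ witnesses of size $mL$ with disjoint token sets. By Corollary 8, each interval makes at least $n/(24C_1)$ cache reads in expectation. Thus

$$T\ \ge\ \frac n{48C_1L}\ =\ \Omega\big(\min\{n,\ nm/S\}\big).$$

The two bounds together give $T=\Omega(T^*)$. ∎

### A.5 Proof of Theorem 3

Put $C=12C_1$, $u=CS$ and $\eta=n^{-\alpha-3}$. Write $\rho_I=\rho_I(u,\eta)$.

**(a)** Fix $I=(a,a']$ and put $N=u/2+1$. We claim that for every $R\subseteq[a]$ with $|R|<\rho_I$, there is a witness of size $N$ and strength $\eta/n$ whose tokens avoid $R$.

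Start with empty sets $U_1,\dots,U_m$. Repeatedly add an unused token $j\in[a]\setminus R$ to some $U_r$, provided that the column $P_{I,j}$ is at distance more than $\eta/\sqrt n$ from the span of the columns of $P_{I,U_r}$. Stop when $|U|=N$.

Suppose the process gets stuck earlier, so that $|U|\le u/2$. Put $F=[a]\setminus(R\cup U)$. Every column in $F$ lies within $\eta/\sqrt n$ of the span of the smallest class, which has dimension at most $|U|/m$. Thus $P_{I,F}$ is within $\eta$, in Frobenius norm, of a matrix of rank at most $|U|/m$. It follows that

$$|U|+m\operatorname{rank}_\eta(P_{I,F})\le2|U|\le u.$$

Then $(U,F,R)$ is a $(u,\eta)$-plan with $|R|<\rho_I$, a contradiction.

So the process reaches size $N$. By construction, the Gram determinant of the columns of $P_{I,U_r}$ is at least $(\eta^2/n)^{|U_r|}$. By the Cauchy–Binet formula, it is a sum of at most $n^{|U_r|}$ squared minors. Hence some $B_r\subseteq I$ has $|\det P_{B_r,U_r}|\ge(\eta/n)^{|U_r|}$. This proves the claim.

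Apply the claim repeatedly, with $R$ the union of the token sets found so far. This produces witnesses with disjoint token sets and total size at least $\rho_I$. For $\varepsilon=n^{-\alpha-6}$ they are strong, since

$$\eta/n=n^2\varepsilon\ \ge\ \tfrac12m\varepsilon\sqrt{n|I|/N}.$$

Also $N\ge6C_1S$. By Corollary 8, the decoder makes at least $\rho_I/(6C_1)$ cache reads during $I$ in expectation. Summing over $I\in\mathcal D_\ell$ and maximizing over $\ell$ gives $T_c\ge\rho/C$.

**(b)** *Finding the plans.* We use the strong rank-revealing QR factorization of Gu and Eisenstat [21], with their parameter $f=2$. Given a matrix $M$ with $q$ columns and an integer $k\le\operatorname{rank}M$, it finds in polynomially many operations $k$ columns whose least singular value is at least

$$\frac{\sigma_k(M)}{\sqrt{1+4k(q-k)}}.$$

Here $\sigma_k(M)$ is the $k$-th largest singular value. For $q\le n$, the denominator is at most $2n$.

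Fix $I=(a,a']$, put $k=\lfloor u/m\rfloor$, and start with $F=[a]$. While $\operatorname{rank}_{2n\eta}(P_{I,F})>2k$, use this result to remove from $F$ a set of $2k+1$ columns whose least singular value exceeds $\eta$.

Let $(K^*,F^*,R^*)$ be an optimal $(u,\eta)$-plan. Since $\operatorname{rank}_\eta(P_{I,F^*})\le k$, each removed set has at most $k$ columns in $F^*$. More than half of its columns therefore lie in $K^*\cup R^*$. So at most $2(u+\rho_I)$ columns are removed in total.

Put up to $2u$ of the removed columns in $K_I$ and the rest in $R_I$, and let $F_I$ be the final $F$. This is a $(4u,2n\eta)$-plan with $|R_I|\le2\rho_I$.

*Resources.* A summary occupies at most $4u$ cells. At any time, at most two summaries of each length exist, so the work memory is $O(S\log n)$. Each dyadic interval $I$ causes at most $|R_I|$ cache reads. Hence

$$T_c\le2\rho\,(1+\log_2n).$$

*Correctness.* Fix $j<i$, and consider the smallest dyadic interval containing both. Token $j$ lies in its left half, so it becomes pending for the right half, which contains $i$. Follow the intervals from there down to $\{i\}$. The token stays pending up to the first interval $I$ with $j\notin R_I$, where it is kept or folded. If there is no such interval, it is read directly at step $i$. In either case it contributes to $z_i$ exactly once.

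Folding changes each weight $P_{ij}$ by at most $2n\eta$. So the denominator of (1), and each coordinate of its numerator, changes by at most

$$8\cdot n\cdot2n\eta=16\,n^{-\alpha-1}.$$

The entries of $X$ are at most $1$ in absolute value, and those of $Y=X^\top P_{I,F_I}$ are at most $\sqrt n$. All stored numbers are therefore polynomially bounded, and for large enough $\lambda$, rounding adds at most $n^{-\alpha-1}$. The true denominator is at least one and $\|z_i\|_\infty\le1$. Each output coordinate thus has error $O(n^{-\alpha-1})$, which is at most $n^{-\alpha}$ for large $n$. ∎
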